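# The exact exponent of deterministic subgraph sampling for local clustering

Claude

*Autonomous unpublished manuscript*

**Many local clustering methods first sample a subgraph around a seed node and then work only inside it. We determine how much of the graph this first step must read. We consider clusters in which every node has at most a fraction $\mu$ of its edges outside the cluster and the internal spectral gap is at least $\gamma$, for fixed $0<\mu\le 1/2$ and $0<\gamma<1$. A sampler is required to contain every such cluster of volume at most $\zeta$ through the seed. In the worst case over graphs and seeds, the best deterministic local sampler reads volume $\zeta^{\theta+o(1)}$, for an explicit exponent $\theta=\theta(\mu,\gamma)$. The exponent always exceeds one, so no constant oversampling factor suffices, and it grows like $0.805\sqrt{\mu/\gamma}$ for large $\mu/\gamma$. When $\mu>\gamma$, the lower bound also applies to the size of the sample, even for randomized samplers that know the whole graph. Our upper bound counts the volume read, not the arithmetic performed.**

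A local clustering algorithm looks for the community of a seed node while inspecting only a small part of a network. The classical methods rank nodes by random walks¹, PageRank² or heat kernel PageRank³. A common way to reduce their cost is to extract a subgraph around the seed and compute the ranking there⁴. Any part of the community that is missed during the extraction is then lost.

Lu, Wahlström and Nehorai⁵ build a heat kernel method on this idea. For a cluster of volume $\zeta$, they greedily grow a sample of volume $\alpha\zeta$, where $\alpha$ is a constant, and discard the walks that leave it. In their benchmarks, $\alpha=2$ is enough to contain the cluster whenever its nodes have more internal than external edges. This raises the question of what the best sampling rule can guarantee on an arbitrary graph.

Earlier guarantees of nearly linear cost need a separation that grows with the cluster. Zhu, Lattanzi and Mirrokni⁶ compare the conductance with the inverse of the internal mixing time. Wang et al.⁷ recover most of a cluster from any seed, provided that its subsets have logarithmically more edges to the rest of the cluster than to the outside. Kapralov and Kochetkova⁸ allow small constant conductance in a different task, the randomized classification of most pairs of nodes. For fixed $\mu$ and $\gamma$, the usual argument bounds the probability that a walk stays in the cluster⁹ until it has mixed. This places the cluster in a heat kernel level set of volume $O(\zeta^{1+\mu/\gamma})$. We know of no earlier matching bounds for the sampling problem.

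In this paper, we find the optimal exponent. The lower bounds come from branching graphs in which the identity of the cluster is revealed gradually. The upper bound comes from a sampler that optimizes over fractional clusters consistent with what it has read. The two meet through an inequality in one variable.

## Preliminaries

Let $G=(V,E)$ be a finite simple undirected graph without isolated nodes. We write $d_v$ for the degree of $v$, $\mathrm{vol}(A)=\sum_{v\in A}d_v$ for the volume of $A$, and $e(A,B)$ for the number of edges between disjoint sets $A$ and $B$. Let $\mathcal E_A(f)$ be the sum of $(f(u)-f(v))^2$ over the edges $uv$ inside $A$.

Throughout, $0<\mu\le1/2$ and $0<\gamma<1$ are fixed. Implicit constants may depend on $\mu$, $\gamma$ and an accuracy parameter $\epsilon$, and $\zeta$ is large. A set $C$ is a *cluster* if every $v\in C$ has at most $\mu d_v$ neighbors outside $C$, and

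$$\mathcal E_C(f)\ge\gamma\min_{c\in\mathbb R}\sum_{v\in C}d_v(f(v)-c)^2\quad\text{for all }f. \tag{1}$$

The first condition bounds the mixing parameter¹⁰ of every node. Given this condition, (1) holds if the induced subgraph has normalized spectral gap at least $\gamma/(1-\mu)$.

We use two consequences of (1). Taking an indicator function gives

$$e(A,C\setminus A)\ge\gamma\,\frac{\mathrm{vol}(A)\,\mathrm{vol}(C\setminus A)}{\mathrm{vol}(C)}\quad\text{for }A\subset C. \tag{2}$$

If the support of $f$ in $C$ has volume at most $\eta\,\mathrm{vol}(C)$, the Cauchy–Schwarz inequality gives

$$\mathcal E_C(f)\ge\gamma(1-\eta)\sum_{v\in C}d_vf(v)^2. \tag{3}$$

Given a seed $s$ and a bound $\zeta$, a *target* is a cluster of volume at most $\zeta$ that contains $s$.

A *local sampler* receives $s$, $d_s$ and $\zeta$. Initially it has *seen* only $s$. It may *read* any seen node, which lets it see the neighbors of that node and their degrees. It returns a set of seen nodes. Its *cost* is the volume of the nodes read, so a sampler of cost $U$ returns at most $U+1$ nodes. The greedy rule of Lu et al.⁵ is a deterministic local sampler of cost at most $\max(d_s,\alpha\zeta)$.

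## The sampling exponent

For $x\ge 0$, define

$$R(x)=\min\Big\{1+\frac{\mu}{\gamma}(1-x)^2,\ \frac{(1-x)^2}{\gamma}-x^2\Big\}. \tag{4}$$

With $\log^+y=\log\max(y,1)$, put

$$\theta_-=\sup_{0<x<1}\frac{\log^+R(x)}{2\log(1/x)},\qquad \theta_+=\sup_{x>1}\frac{\log^+R(x)}{2\log x},\qquad \theta=\theta_-+\theta_+. \tag{5}$$

To motivate this definition, picture a cluster arranged in layers. Each node sends a fraction $a$ of its edges to the next layer and a fraction $ax^2$ to the previous one. The volume changes by a factor $x^{-2}$ per layer, and a long chain of such layers has gap about $a(1-x)^2$. Suppose that the graph offers $r$ times as many forward edges as the cluster uses. Then $a(r-1)\le\mu$ and $a(r+x^2)\le1$, which for gap $\gamma$ means $r\le R(x)$. The term $\theta_-$ accounts for branching between the seed and the bulk of the cluster. The term $\theta_+$ accounts for branching between the bulk and its most remote nodes.

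Both terms are finite. Since $R(0)>1$, we have $\theta_->0$. Since $R(x)/x^2$ has a positive limit at infinity, we have $\theta_+\ge1$. Hence $\theta>1$. If $\mu\le\gamma$, then $R(x)\le x^2$ for $x>1$, and so $\theta_+=1$.

When $\mu/\gamma\to\infty$, values of $x$ bounded away from $1$ contribute only $O(\log(\mu/\gamma))$. Near $x=1$, substituting $z=(\mu/\gamma)(1-x)^2$ gives

$$\theta\sim c_*\sqrt{\mu/\gamma},\qquad c_*=\max_{z>0}\frac{\log(1+z)}{\sqrt z}\approx0.805 .$$

At the maximizer $z\approx3.92$, the second entry in (4) is the larger one, because $\mu\le1/2$.

## Sampling with the optimal exponent

Our analysis uses powers of a membership weight as test functions, in the manner of Moser's proof of the Harnack inequality¹¹. The following lemma says which powers can be used.

**Lemma 1** *Suppose that $0<\sigma<1/(2\theta_-)$ or $-1/(2\theta_+)<\sigma<0$. Then there are $\lambda,\nu\ge0$ with $\lambda\mu+\nu<\gamma$ such that*

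$$(1-r^{-\sigma})^2\le\lambda(r-1)+\nu(r+r^{-2\sigma})\quad\text{for all }r\ge1. \tag{6}$$

Appendix A contains the proof. Fix $0<\beta<1/(2\theta_-)$ and $0<\beta'<1/(2\theta_+)$, and note that $\beta'<1/2$. Apply Lemma 1 with $\sigma=\beta$ and with $\sigma=-\beta'$. Let $\gamma_0<\gamma$ be the larger of the two values of $\lambda\mu+\nu$. Choose $0<\eta<1/2$ so that $\gamma_1=\gamma(1-\eta)^2$ exceeds $\gamma_0$, and put $\delta=\gamma_1-\gamma_0$ and $\omega=\gamma\eta/4$.

Let $X$ be the set of nodes read so far, and let $F$ be the set of nodes seen but not read. A *profile* $p$ assigns a number $p_v\in[0,1]$ to each node of $X\cup F$, and a number $0\le p_{uv}\le\min(p_u,p_v)$ to each edge meeting $X$, subject to

$$p_s=1,\qquad\sum_{v\in X\cup F}d_vp_v\le\zeta,\qquad\sum_{u\sim v}(p_v-p_{uv})\le\mu d_vp_v\quad(v\in X). \tag{7}$$

The indicators of the nodes and internal edges of a target form a profile. Write $\mathcal E_p(f)=\sum p_{uv}(f(u)-f(v))^2$, where the sum is over edges meeting $X$. We use two compact convex sets of profiles.

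The set $\mathcal P_1(X)$ consists of the profiles such that

$$\mathcal E_p(f)\ge\gamma_1\sum_{v\in X}d_vp_vf(v)^2\quad\text{whenever }f=0\text{ on }F. \tag{8}$$

Given $B\subset X$ and $m\ge1$, the set $\mathcal P_2(X,B,m)$ consists of the profiles with $\sum_{v\in F}d_vp_v\le m$ such that, for every real $f_*$,

$$\mathcal E_p(f)\ge\gamma_1\Big(\sum_{v\in X}d_vp_vf(v)^2+mf_*^2\Big)\quad\text{whenever }f=0\text{ on }B\text{ and }f=f_*\text{ on }F. \tag{9}$$

Both sets depend only on what the sampler has read. Algorithm 1 also uses a small constant $\xi>0$, which is fixed in Appendix B. Ties are broken by any fixed rule.

---

**Algorithm 1: Subgraph sampling with profiles**

**Input:** Seed $s$, degree $d_s$, volume bound $\zeta$

**Output:** A set containing every target

1. If $d_s>\zeta$, return the empty set. Otherwise read $s$.
2. While $\mathcal P_1(X)\ne\emptyset$:
   - Find $p\in\mathcal P_1(X)$ minimizing $\Psi(p)=\sum_{v\in X\cup F}d_vp_v^{1+2\beta}$.
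   - Read all $v\in F$ with $p_v>(\xi/\zeta)^{1/(2\beta)}$.
3. Repeat $\lceil1/\omega\rceil$ times: read all $v\in F$ with at least $\omega d_v$ neighbors in $X$.
4. Set $B\leftarrow X$, $m\leftarrow\zeta$, $Z\leftarrow\mathrm{vol}(B)^{2\beta'}\zeta^{1-2\beta'}$ and $W\leftarrow(2Z/\delta)^{1/(2\beta')}$.
5. While $m\ge1$:
   - If $\mathcal P_2(X,B,m)\neq\emptyset$, find $y\in[0,1]^F$ with $\sum_F d_vy_v\le W$ that maximizes $\min_{p\in\mathcal P_2}\sum_F d_vy_vp_v$, and read all $v\in F$ with $y_v>\delta/4$.
   - Set $m\leftarrow m\max(1-\eta,1-\delta/4)$.
6. Return $X$.

---

Step 2 reaches a constant fraction of every target. Step 3, a threshold version of the rule of Lu et al.⁵, raises this fraction to $1-\eta$. Step 5 collects the rest.

**Theorem 1** *For every $\epsilon>0$, the constants can be chosen so that, on every graph and from every seed, Algorithm 1 reads and returns a set of volume $O(\zeta^{\theta+\epsilon})$ containing every target. After step 3, it has read a set of volume $O(\zeta^{1+\theta_-+\epsilon})$ containing at least half of the volume of every target.*

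Theorem 1 is proved in Appendix B.

## Clusters that are hard to sample

We give two lower bounds. The first concerns deterministic exploration and holds however small the fixed ratio $\mu/\gamma$ is.

**Theorem 2** *Let $\epsilon>0$. Suppose that the output of a deterministic local sampler always contains at least half of the volume of every target. Then its cost is $\Omega(\zeta^{1+\theta_--\epsilon})$ on some instance that has a target.*

The second places no restriction on how the sample is found.

**Theorem 3** *Let $\mu>\gamma$ and $\epsilon>0$. For every large $\zeta$, there are a graph and a seed for which every random node set $S$ satisfies the following.*

1. *If each target is contained in $S$ with probability at least $1/2$, then $\mathbb E|S|=\Omega(\zeta^{\theta-\epsilon})$.*
2. *If each target has at least half of its volume in $S$ with probability at least $1/2$, then $\mathbb E\,\mathrm{vol}(S)=\Omega(\zeta^{1+\theta_--\epsilon})$.*

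The graphs are constructed in Appendix C, and both theorems are proved in Appendix D. Since $\theta=1+\theta_-$ for $\mu\le\gamma$, the two lower bounds together match Theorem 1 for all parameters.

**Corollary 1** *For fixed $0<\mu\le1/2$ and $0<\gamma<1$, the least worst-case cost of a deterministic local sampler that contains every target is $\zeta^{\theta+o(1)}$. For containing half of the volume of every target, it is $\zeta^{1+\theta_-+o(1)}$.*

In particular, no deterministic replacement for the greedy rule can guarantee containment with an oversampling factor below $\zeta^{\theta-1-o(1)}$.

The hypothesis $\mu>\gamma$ in Theorem 3 cannot be dropped, as the following elementary observation shows.

**Proposition 1** *If $\mu<\gamma$, the union of all targets has volume $O(\zeta)$.*

The proof is in Appendix E. For $\mu>\gamma$, Theorems 1 and 3 show that the largest possible volume of this union is $\zeta^{\theta+o(1)}$. Its exponent therefore jumps at $\mu=\gamma$. For example, if $\gamma\le1/4$, taking $x=3/8$ in (5) shows that the exponent exceeds $1.168$ for every $\mu>\gamma$, whereas it equals $1$ for every $\mu<\gamma$.

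## Conclusion and discussion

We determined the worst-case cost of deterministic subgraph sampling up to a factor $\zeta^{o(1)}$, for every fixed $\mu\le1/2$ and $\gamma<1$. The constant oversampling factor observed on random benchmarks⁵ does not extend to arbitrary graphs. On the other hand, the exponent $1+\mu/\gamma$ given by the mixing argument can be reduced to order $\sqrt{\mu/\gamma}$ when $\mu/\gamma$ is large. For $\mu>\gamma$, neither randomness nor knowledge of the whole graph improves on $\theta$.

Three questions are not settled here. We have not determined the cost of randomized samplers for $\mu\le\gamma$, or the largest union of targets at exactly $\mu=\gamma$. Also, Algorithm 1 solves $O(\log\zeta)$ convex problems with polynomially many variables, and we do not claim that its running time is as small as the volume it reads.

## Appendix

### A Proof of Lemma 1

*Proof* Since $\theta_+\ge1$, we have $\sigma>-1/2$. Hence the functions

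$$\ell(r)=\frac{r-1}{r+r^{-2\sigma}},\qquad w(r)=\frac{(1-r^{-\sigma})^2}{r+r^{-2\sigma}}$$

extend continuously to $[1,\infty]$. The pair $(\ell,w)$ equals $(0,0)$ at $1$ and $(1,0)$ at $\infty$. We first note that

$$w(r)\min\{1,\mu/\ell(r)\}<\gamma\quad\text{for }1<r<\infty. \tag{10}$$

Indeed, if (10) fails, then $x=r^{-\sigma}$ satisfies $r\le R(x)$. The ratio in (5) at this $x$ is then at least $1/(2|\sigma|)$, contrary to the hypothesis.

Let $g(\lambda)=\max_{r\in[1,\infty]}\{w(r)+\lambda(\mu-\ell(r))\}$. Taking $r=1$ shows that $g(\lambda)\ge\lambda\mu$, so $g$ has a minimizer $\lambda$ on $[0,\infty)$. Put $\nu=g(\lambda)-\lambda\mu\ge0$. Then $w\le\lambda\ell+\nu$, which is (6). It remains to prove that $g(\lambda)<\gamma$.

Call $r$ a *contact* if $w(r)=\lambda\ell(r)+\nu$. As $w$ is not identically zero, $\lambda+\nu>0$, and so $\infty$ is not a contact. The point $1$ is a contact only if $\nu=0$. A contact in $(1,\infty)$ is a multiple zero of

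$$(1-\nu)r^{-2\sigma}-2r^{-\sigma}+(1+\lambda)-(\lambda+\nu)r .$$

This is a nonzero combination of four distinct powers of $r$. By Rolle's theorem it has at most three positive zeros, counted with multiplicity. There is therefore at most one contact in $(1,\infty)$.

Some contact has $\ell(r)\le\mu$, since otherwise a small increase in $\lambda$ would decrease $g$. Likewise, if $\lambda>0$, some contact has $\ell(r)\ge\mu$.

If $\nu>0$, the contact $r$ is unique. Thus $\ell(r)\le\mu$ and $\lambda(\mu-\ell(r))=0$, and (10) gives $g(\lambda)=w(r)<\gamma$. If $\nu=0$, then $\lambda>0$, and a contact with $\ell(r)\ge\mu$ gives $g(\lambda)=\lambda\mu=\mu w(r)/\ell(r)<\gamma$. $\square$

### B Proof of Theorem 1

*Proof* We begin by rewriting (6) for one edge of a profile. Let $\tau\ge0$, with $\tau>0$ if $\sigma<0$. Suppose that $f(z)=\max(p_z,\tau)^\sigma$ at both ends $z$ of an edge $uv$. Then

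$$p_{uv}(f(u)-f(v))^2\le\sum_{z\in\{u,v\}}\Big(\lambda(p_z-p_{uv})\mathbf 1[p_z>\tau]+\nu p_z\Big)f(z)^2. \tag{11}$$

To see this, assume $p_u\le p_v$. The left side vanishes if $p_u=0$ or $p_v\le\tau$. Otherwise, take $r=p_v/\max(p_u,\tau)$ in (6), multiply by $p_uf(v)^2$, and use $p_{uv}\le p_u$ and $rp_u\le p_v$.

By (7), the terms that (11) assigns to a node $v\in X$, summed over its edges, are at most $\gamma_0d_vp_vf(v)^2$.

**Step 2.** Let $p\in\mathcal P_1(X)$. Split $\Psi(p)=\Psi_X(p)+\Psi_F(p)$ into the sums over $X$ and $F$, and put $f(v)=p_v^\beta$. From (11) with $\tau=0$, the bound $p_{uv}\le p_v$, and (8), respectively,

$$\mathcal E_p(f)\le\gamma_0\Psi_X+(\lambda+\nu)\Psi_F,\qquad\mathcal E_p(f\mathbf 1_F)\le\Psi_F,\qquad\mathcal E_p(f\mathbf 1_X)\ge\gamma_1\Psi_X .$$

The triangle inequality for $\sqrt{\mathcal E_p}$ now gives

$$\Psi(p)\ge(1+c)\Psi_X(p),\qquad c=\Big(\frac{\sqrt{\gamma_1}-\sqrt{\gamma_0}}{1+\sqrt{\lambda+\nu}}\Big)^2 . \tag{12}$$

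Fix $\xi\in(0,1)$ so that $(1+c)(1-\xi)^{1+2\beta}>1$.

Let $p\in\mathcal P_1(X)$ and $p'\in\mathcal P_1(X')$ be the minimizers in consecutive rounds. The restriction of $p'$ belongs to $\mathcal P_1(X)$. First-order optimality of $p$ therefore gives

$$\Psi(p)\le\sum_{v\in X\cup F}d_vp_v^{2\beta}p'_v .$$

Nodes outside $X'$ have $p_v^{2\beta}\le\xi/\zeta$, so they contribute at most $\xi\le\xi\Psi(p)$. By Hölder's inequality, the nodes of $X'$ contribute at most $\Psi(p)^{2\beta/(1+2\beta)}\Psi_{X'}(p')^{1/(1+2\beta)}$. Applying (12) to $p'$, we obtain

$$\Psi(p')\ge(1+c)(1-\xi)^{1+2\beta}\,\Psi(p).$$

Every profile has $1\le\Psi\le\zeta$, so the loop ends after $O(\log\zeta)$ rounds. By (7), each round reads volume $O(\zeta^{1+1/(2\beta)})$.

By (3), a target $C$ with $\mathrm{vol}(C\cap X)\le\eta\,\mathrm{vol}(C)$ has its profile in $\mathcal P_1(X)$. When the loop ends, there is no such target.

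**Step 3.** Suppose that $X$ contains a fraction between $\eta$ and $1-\eta$ of the volume of a target $C$. By (2), at least $2\omega\,\mathrm{vol}(C)$ edges join $C\cap X$ to $C\setminus X$. At most $\omega\,\mathrm{vol}(C)$ of them end at nodes $v\in C\setminus X$ with fewer than $\omega d_v$ neighbors in $X$. The round therefore reads volume at least $\omega\,\mathrm{vol}(C)$ in $C$.

It follows that $B$ contains at least a fraction $1-\eta$ of every target. Each round multiplies $\mathrm{vol}(X)$ by at most $1+1/\omega$, so

$$\mathrm{vol}(B)=O\big(\zeta^{1+1/(2\beta)}\log\zeta\big). \tag{13}$$

**Step 5.** We show that $\mathrm{vol}(C\setminus X)\le m$ remains true for every target $C$. It holds initially. Consider one round, and call a target *active* if $\mathrm{vol}(C\setminus X)\ge(1-\eta)m$. The profile of an active target lies in $\mathcal P_2=\mathcal P_2(X,B,m)$: to check (9), extend $f$ by the value $f_*$ outside $X$ and apply (3).

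Take any $p\in\mathcal P_2$. Put $\tau=(\delta m/(2Z))^{1/(2\beta')}$ and $H=\{v\in F:p_v>\tau\}$. As $m\ge1$ and $2\beta'<1$, we have $\mathrm{vol}(H)\le m/\tau\le W$. Define

$$f=0\ \text{ on }B,\qquad f(v)=\max(p_v,\tau)^{-\beta'}\ \text{ on }X\setminus B,\qquad f=f_*=\tau^{-\beta'}\ \text{ on }F.$$

We bound $\mathcal E_p(f)$ in three parts.

- Edges meeting $H$ contribute at most $f_*^2\sum_Hd_vp_v$, because $0\le f\le f_*$.
- Any other edge $uv$ with $u\in B$ contributes at most $p_{uv}^{1-2\beta'}\le p_u^{1-2\beta'}$. By Hölder's inequality, these contributions sum to at most $Z$.
- On the remaining edges, (11) applies with $\sigma=-\beta'$. Nodes of $F\setminus H$ receive no $\lambda$ term, and $\nu\le\gamma_0$. These edges therefore contribute at most $\gamma_0(\sum_Xd_vp_vf(v)^2+mf_*^2)$.

Comparing with (9) gives

$$\sum_{v\in H}d_vp_v\ge\delta m-Z/f_*^2=\delta m/2 .$$

Thus every $p\in\mathcal P_2$ admits a feasible vector $y=\mathbf 1_H$ with $\sum_Fd_vy_vp_v\ge\delta m/2$. By the minimax theorem for a bilinear function on compact convex sets, the vector $y$ chosen by the algorithm satisfies this bound for all $p\in\mathcal P_2$ at once.

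Nodes with $y_v\le\delta/4$ contribute at most $\delta m/4$ to that sum. The round therefore reads volume at least $\delta m/4$ in every active target, which preserves the invariant. In total it reads volume at most $4W/\delta$.

After $O(\log\zeta)$ rounds we have $m<1$, so $X$ contains every target. Since $W=O(\mathrm{vol}(B)\,\zeta^{1/(2\beta')-1})$, the total cost is $O(\zeta^{1/(2\beta)+1/(2\beta')}\log^2\zeta)$. Choosing $1/(2\beta)<\theta_-+\epsilon/3$ and $1/(2\beta')<\theta_++\epsilon/3$ proves the first claim, and (13) proves the second. $\square$

### C Construction of the graphs

**Completing a set to a cluster.** We allow a node $v$ to have $t_v$ *ports*. These are edges, counted in $d_v$, whose other ends will be chosen later. Fix $\gamma'>\gamma$. Call a finite set $A$ *completable* if the following two conditions hold. First, each $v\in A$ has at most $\mu d_v$ edges that leave $A$ and are not ports. Second, some positive function $h$ satisfies

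$$t_v+\sum_{u\in A,\,u\sim v}\Big(1-\frac{h(u)}{h(v)}\Big)\ge\gamma'd_v\quad(v\in A). \tag{14}$$

Replacing an edge at $v$ by a port can only increase the left side of (14).

**Lemma 2** *Let $A$ be completable, with degrees bounded by a constant $D$ and $\mathrm{vol}(A)\le M$. Its ports can be joined to a new clique $K$ so that $A\cup K$ is a cluster of volume $O(M)$ and $\mathrm{vol}(K)\ge3M$. For fixed $\mu,\gamma,\gamma'$ and $D$, the clique and the new edges depend only on $M$ and the ports.*

*Proof* We use the standard ground-state estimate. Summing the inequality $2f(u)f(v)\le f(v)^2h(u)/h(v)+f(u)^2h(v)/h(u)$ over the edges of $A$ and applying (14) gives

$$\mathcal E_A(f)+\sum_At_vf(v)^2\ge\gamma'\sum_Ad_vf(v)^2 .$$

Put $\rho=1-\gamma/\gamma'$, and choose $\rho'>0$ with $1-\rho'-\rho'/\rho\ge\gamma$. Let $|K|=\lceil L\sqrt M\rceil$. List the ports node by node, and assign them cyclically to the nodes of $K$. For a large constant $L\ge D$, the graph is simple, the volume bounds hold, and ports make up at most a fraction $\rho'$ of each degree in $K$.

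Subtract a constant from $f$ so that $\sum_Kf=0$. Then $\mathcal E_K(f)=|K|\sum_Kf^2\ge(1-\rho')\sum_Kd_vf(v)^2$. On an edge from $v\in A$ to $u\in K$, use $(f(v)-f(u))^2\ge(1-\rho)f(v)^2-f(u)^2/\rho$. Altogether,

$$\mathcal E_{A\cup K}(f)\ge(1-\rho)\gamma'\sum_Ad_vf(v)^2+\Big(1-\rho'-\frac{\rho'}{\rho}\Big)\sum_Kd_vf(v)^2 ,$$

which implies (1). Nodes of $K$ have no edges leaving $A\cup K$. $\square$

**Gadgets.** A *gadget* is specified by integers $N=n_0\ge n_1\ge\dots\ge n_I=k\ge1$ and by positive rationals $(a_i,b_i,x_i)$ for the steps $0\le i<I$. Put $r_i=n_i/n_{i+1}$. Reading step indices modulo $I$, we require that, for some $\gamma'>\gamma$ and all $i$,

$$a_i(r_i-1)\le\mu,\qquad a_ir_i+b_{i-1}\le1,\qquad a_i(1-x_i)+b_{i-1}\Big(1-\frac1{x_{i-1}}\Big)\ge\gamma'. \tag{15}$$

Define

$$Q=\prod_i\frac{a_i}{b_i},\qquad\Lambda=Q\Big/\binom{N-1}{k-1}.$$

The gadget is *expanding* if all $x_i<1$ and $\Lambda$ is an integer at least $2$. It is *contracting* if all $x_i>1$, $k=1$, and $1/Q$ is an integer at least $2$.

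**Lemma 3** *For every $\epsilon>0$, there is an expanding gadget with $N/k\ge Q^{\theta_--\epsilon}$, and it can be taken with $k=1$ if $\mu>\gamma$. There is also a contracting gadget with $N\ge(1/Q)^{\theta_+-\epsilon}$.*

*Proof* Choose a rational $x$, below $1$ in the expanding case and above $1$ in the contracting case, and a number $1<r<R(x)$. We choose them so that $\log r/(2|\log x|)$ exceeds $\theta_--\epsilon$ or $\theta_+-\epsilon$, respectively. Take a rational $a$ slightly above $\gamma/(1-x)^2$, and put $b=ax^2$. Then

$$a(r-1)<\mu,\qquad ar+b<1,\qquad a(1-x)+b(1-1/x)=a(1-x)^2>\gamma. \tag{16}$$

In the contracting case let $k=1$. In the expanding case let $k$ be the least positive integer with $1+1/k<R(0)=\min(1+\mu/\gamma,1/\gamma)$. This gives $k=1$ when $\gamma<\mu\le1/2$.

For a large integer $J$, put $N=\lfloor r^J\rfloor$. The first $J$ steps have parameters $(a,b,x)$ and $n_{i+1}=\max(k,\lceil n_i/r\rceil)$. Thus $r_i\le r$ and $n_J\le1+kr/(r-1)$. We finish with a bounded number of further steps.

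*Contracting case.* Add one step from $n_J$ to $1$ with parameters $(a',b,x)$, where $a'\le\min(\mu,a)/n_J$. Then (15) follows from (16), since $1-x<0$. For large $J$, we can choose $a'$ within a factor $2$ of this bound so that $1/Q=x^{2J}b/a'$ is an integer at least $2$.

*Expanding case.* Choose a rational $a'>\gamma$ with $a'/k<\mu$ and $a'(1+1/k)<1$, and a small rational $y\in(0,x)$. Step $J$ leaves $n_J$ unchanged and has parameters $(a,b',y)$, where $y^2/2\le b'\le y^2$. Each later step has parameters $(a',y^2,y)$ and decreases $n_i$ by one, until $k$ is reached. These later steps have $r_i\le1+1/k$.

For $1\le i\le J$, (15) follows from (16). For every other $i$, the first condition in (15) holds by the choice of $a$ and $a'$. The preceding step has $b_{i-1}\le y^2$ and contributes at least $-y$ to the third condition. As $y\to0$, the second and third conditions therefore follow from the strict inequalities

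$$ar<1,\qquad a(1-x)>\gamma,\qquad a'(1+1/k)<1,\qquad a'>\gamma .$$

Hence a small $y$, independent of $J$, satisfies (15), and $Q=\Theta(x^{-2J})$.

The minimality of $k$ gives $(k-1)(R(0)-1)\le1$, and (4) gives $r-1\le(R(0)-1)(1-x)^2$. Therefore

$$\binom{N-1}{k-1}\le r^{J(k-1)}\le e^{J(1-x)^2}\le x^{-J}.$$

So $\Lambda\to\infty$ as $J\to\infty$, and we can choose $b'$ to make $\Lambda$ an integer.

In both cases $\log(N/k)/|\log Q|$ tends to $\log r/(2|\log x|)$. A large fixed $J$ completes the proof. $\square$

**The graph of a gadget.** Level $i$ has one *cell* for each $n_i$-element subset of $\{1,\dots,N\}$. Each such cell consists of

$$m_i=m_0\prod_{j<i}\frac{a_j}{b_j}\Big/\binom{N-1}{n_i-1}$$

nodes, so that $m_I=\Lambda m_0$. A node at level $i$ has $a_ir_iD$ forward edges, divided equally among the cells at level $i+1$ indexed by subsets of its own set. A node at level $i+1$ has $b_iD$ backward edges, divided equally among the cells at level $i$ indexed by supersets of its own set. These prescriptions agree, because

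$$m_i\binom N{n_i}a_ir_i=m_{i+1}\binom N{n_{i+1}}b_i .$$

Fix an integer $D$ that makes all degrees between pairs of cells integers. Then fix $m_*$ so that all $m_i$ are even integers above $D$ whenever $m_0$ is a multiple of $m_*$. Each pair of adjacent cells can then be joined by a simple biregular bipartite graph.

We form a tree of gadgets by using each level-$I$ cell as the level-$0$ cell of a new copy.

- An *expanding tree* has a root cell of size $m_*$. It may be infinite. If it is cut off after $j$ generations, each node of a leaf cell receives $a_0D$ ports in place of its forward edges.
- A *contracting tree* with $j$ generations has a root cell of size $m_*Q^{-j}$. Each root node receives $b_{I-1}D$ ports, and leaf nodes have no forward edges.

By (15), all degrees are at most $D$. We make them equal to $D$ by adding a simple regular graph inside each cell.

**Selections.** Choose a digit in $\{1,\dots,N\}$ for every copy. Select the root cell. In each copy whose level-$0$ cell is selected, select the cells whose sets contain the digit of that copy.

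A selected node at level $i$, outside the root and the leaves, has $a_iD$ selected forward neighbors and $a_i(r_i-1)D\le\mu D$ unselected ones. All its other neighbors are selected. Let $h$ equal $1$ on the root cell and be multiplied by $x_i$ along each step $i$. At such a node, (14) for the selected set is exactly the third condition in (15).

Inequality (14) also holds at roots and leaves. There we have either omitted a negative term of (15) or replaced edges by ports. The selected set in a finite tree is therefore completable.

Finally, the number of selected nodes changes by a factor $Q$ per generation. Thus $j$ generations have selected volume $O(Q^j)$ in an expanding tree and $O(Q^{-j})$ in a contracting tree.

### D Proofs of Theorems 2 and 3

We may assume that $\epsilon<\min(1,\theta_-)$.

*Proof of Theorem 2* Take the infinite expanding tree given by Lemma 3, with $s$ in its root cell. For an integer $j$ to be fixed below, put $U=(QN/k)^j$. Run the sampler on this tree until it halts or its next read would take its cost above $U$. Let $X$ be the set of nodes read and $Y$ the set of nodes seen. Then $|Y|\le U+1$.

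Choose the digits independently and uniformly. Let $T$ be the selected set, and put $A=T\cap Y$. A node beyond the first $j$ generations is selected with probability at most $(k/N)^j$. Hence

$$\mathbb E\,\mathrm{vol}(A)\le O(Q^j)+D(U+1)(k/N)^j\le c_1Q^j$$

for a constant $c_1$. Fix a selection with $\mathrm{vol}(A)\le c_1Q^j$.

Turn every edge from $A$ to $T\setminus A$ into a port at its end in $A$. Such an edge has an unseen end, so it does not meet $X$. Keep all other edges meeting $Y$, together with their ends, and discard the rest of the tree. The set $A$ is now completable. Lemma 2 gives a finite graph with a cluster $A\cup K$ that contains $s$ and has volume at most $c_2Q^j$. The constant $c_2$ depends on neither $j$ nor the sampler. We take $j$ to be the largest integer with $c_2Q^j\le\zeta$.

In the new graph, the nodes of $X$ have the same neighbors as before, and the nodes of $Y$ have the same degrees. The sampler therefore repeats the same run. If it halts, its output misses $K$, which holds at least three quarters of the volume of the target. This is not allowed, so its cost exceeds

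$$U\ge Q^{j(1+\theta_--\epsilon)}=\Omega(\zeta^{1+\theta_--\epsilon}).\qquad\square$$

*Proof of Theorem 3* Apply Lemma 3 with $\epsilon/2$. Since $\mu>\gamma$, we obtain an expanding gadget with parameters $N,Q$ and $k=1$, and a contracting gadget with parameters $N',Q'$. We use the smaller of their two values of $\gamma'$. Given $M$, let $j$ and $j'$ be the largest integers with $Q^j\le M$ and $(Q')^{-j'}\le M$.

Start with the expanding tree of $j$ generations, with $s$ in its root cell. For each of its $N^j$ leaf cells, add a separate contracting tree of $j'$ generations and a separate clique. Join that clique, as in Lemma 2, to the ports of the leaf cell and to the ports of the root of the contracting tree.

Because $k=1$, selections in each tree correspond to its leaf cells. Choose a leaf of the expanding tree and a leaf of the contracting tree attached to it. The union $A$ of the two selected sets is completable and has volume at most $c_1M$. All its ports lead to the same clique $K$. By Lemma 2, applied with the bound $c_1M$, the set $A\cup K$ is a cluster of volume at most $c_2M$, and $\mathrm{vol}(K)\ge3c_1M$.

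With $M=\zeta/c_2$, we obtain

$$N^j(N')^{j'}=\Omega(\zeta^{\theta-\epsilon})$$

targets. Each contains a leaf cell that belongs to none of the others. Linearity of expectation proves the first claim.

A set containing half of the volume of $A\cup K$ contains volume at least $(\mathrm{vol}(K)-\mathrm{vol}(A))/2\ge c_1M$ in $K$. There are $N^j=\Omega(\zeta^{\theta_--\epsilon})$ disjoint cliques, which proves the second claim. $\square$

### E Proof of Proposition 1

*Proof* Fix a target $C_0$, if there is one. For any target $C$, the set $A=C\cap C_0$ contains $s$. Every edge from $A$ to $C\setminus A$ leaves $C_0$, so $e(A,C\setminus A)\le\mu\,\mathrm{vol}(A)$. By (2), $C_0$ contains at least a fraction $1-\mu/\gamma$ of the volume of $C$.

Take $0<\eta<\min(1/2,1-\mu/\gamma)$, and apply step 3 of Algorithm 1 with this $\eta$, starting from $C_0$. As shown in Appendix B, the result is a set $B$ of volume $O(\zeta)$ containing at least a fraction $1-\eta$ of every target.

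Now add the targets to $B$ one at a time. Suppose that a target contributes a set $A'$ of new nodes. By (2), at least $\gamma(1-\eta)\mathrm{vol}(A')$ boundary edges disappear, while at most $\mu\,\mathrm{vol}(A')$ new ones appear. The boundary initially has at most $\mathrm{vol}(B)$ edges. The total added volume is therefore at most $\mathrm{vol}(B)/(\gamma(1-\eta)-\mu)=O(\zeta)$. $\square$
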